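\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\dep}{\mathrm{d}_{\epsilon}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\mustar}{\mu^{\star}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dpklucb}{\textsf{DP-KLUCB}}
\newcommand{\dpimed}{\textsf{DP-IMED}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}}
\DeclareMathOperator{\logit}{logit}

\title{A Short Proof of the Optimal Regret of Bernoulli Bandits\\ under Global Differential Privacy}
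\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm that keeps its rewards private may have to explore more. \citet{azize2025} determined how much more for Bernoulli rewards under $\eps$-global Differential Privacy (DP). They proved a regret lower bound in which a divergence $\dep$ replaces the Kullback--Leibler divergence, and showed that two algorithms, \dpklucb{} and \dpimed{}, attain it up to a factor arbitrarily close to $1$. We give a short, self-contained proof of both bounds. First, we obtain the lower bound from a single change of measure and Jensen's inequality. Privacy serves only to make one function monotone, so no coupling or group privacy is needed. Then, we bound an exponential moment of $\dep$ by substituting the non-private empirical mean into its definition. This recovers the private Chernoff bound without any convolution estimate. Finally, the same moment bound gives one integrable random variable that controls the number of pulls on every sample path, at every horizon, for both algorithms.
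\end{abstract}

\section{Introduction}

Consider a hospital that assigns one of $K$ treatments to each arriving patient, and favours the treatments that have worked so far. Even if every outcome is kept confidential, the later assignments carry information about the earlier outcomes. Global Differential Privacy (DP) limits this leakage: changing one outcome may change the probability of a sequence of assignments by a factor of at most $e^{\eps}$. For binary outcomes, \citet{azize2025} showed that the best regret achievable under this constraint is asymptotically
\[
\sum_{i:\Delta_i>0}\frac{\Delta_i\log T}{\dep(\mu_i,\mustar)},
\]
where $\dep$ is an infimal convolution of total variation and the Kullback--Leibler (KL) divergence. \emph{This paper gives a simpler proof of their theorem, for the same algorithms and with the same constants.}

\paragraph{Related Works.}
Without privacy, the lower bound is due to \citet{lai1985}, and it is attained by KL-UCB \citep{cappe2013} and IMED \citep{honda2015}. Under global DP, the order of the optimal regret was established by \citet{shariff2018}, \citet{sajed2019} and \citet{azize2022}. The divergence $\dep$, the exact constant and the two algorithms studied here are due to \citet{azize2025}. Our comparisons refer to the May 2025 version of that paper.

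Their lower bound couples the true environment with an intermediate one. It then changes measure twice, by group privacy and by a likelihood ratio, and discards two bad events with maximal inequalities. The shortest alternative that we know of combines the argument of \citet{garivier2019} with a bound of \citet{jourdan2025} on the KL divergence between output distributions. \citet{jacobsen2026} give a compact proof of that bound for i.i.d.\ data, and also prove a sequential version using a potential function. This route avoids the bad events, but it still needs a maximal coupling, group privacy, and data processing on an enlarged space. Coupled environments are also used by \citet{chen2026} for fixed-budget best-arm identification.

For the upper bound, \citet{azize2025} estimate the tail of a sum of Laplace variables and convolve it with a binomial tail. Related tail bounds appear in \citet{jourdan2025}. The regret analysis then follows \citet{honda2015} and \citet{honda2019}. It splits the regret into terms before and after convergence, differentiates a closed form of $\dep$ in each argument, and integrates the tail bound to obtain an exponential moment. These proofs leave two questions.
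\begin{center}
Q1. \emph{Can the lower bound be proved without coupling two environments?}\\[3pt]
Q2. \emph{Can the exponential moment be bounded directly, and does it suffice for the upper bound?}
\end{center}

\paragraph{Aim and Contributions.} We answer both questions positively.

1. \emph{Lower bound by monotonicity} (Theorem~\ref{thm:lower}). Under DP, the probability of an action sequence becomes nondecreasing in a binary reward $r$ once it is multiplied by $e^{\eps r}$. This observation replaces the coupling and group privacy.

2. \emph{Concentration by substitution} (Proposition~\ref{prop:conc}). Evaluating the minimum that defines $\dep$ at the non-private empirical mean splits the exponential moment into two independent, elementary factors.

3. \emph{One pathwise regret bound} (Theorem~\ref{thm:upper}). For both algorithms, the number of pulls of a suboptimal arm is bounded by a logarithmic term plus an integrable random variable that does not depend on the horizon.

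No result of the papers above is used as a black box. The proof also removes the assumption $\mustar<1$ from the upper bound. The lower bound needs this assumption, as we show in Appendix~\ref{app:boundary}.

\section{Background}

\paragraph{Bernoulli bandits.}
An instance $\nu$ has means $\mu_1,\dots,\mu_K\in[0,1]$. In round $t$, a policy $\pi$ selects an arm $a_t$ using the past and its own randomness, and receives a reward $r_t\sim\Ber(\mu_{a_t})$. Let $\V_{\br}(\ba)$ be the probability that $\pi$ plays $\ba=(a_1,\dots,a_T)$ when it is fed a fixed list of rewards $\br=(r_1,\dots,r_T)$. With $p_x(1)=x$ and $p_x(0)=1-x$, the law of the history is
\begin{equation}\label{eq:law}
\Prob_\nu(\ba,\br)=\V_{\br}(\ba)\prod_{t=1}^T p_{\mu_{a_t}}(r_t).
\end{equation}

\paragraph{Regret minimisation.}
Let $\mustar=\max_i\mu_i$ and $\Delta_i=\mustar-\mu_i$, and let $N_i(T)$ count the pulls of arm $i$ in the first $T$ rounds. The regret is $\reg_T(\pi,\nu)=\sum_i\Delta_i\,\E_\nu[N_i(T)]$. We call $\pi$ \emph{consistent} if its regret is $o(T^q)$ for every $q>0$ and every Bernoulli instance.

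\paragraph{Bandits under DP.}
Fix $\eps>0$. We use the same privacy notion as \citet{azize2025}, in the form they call View DP.

\begin{definition}[$\eps$-global DP]\label{def:dp}
A policy is $\eps$-global DP if $\V_{\br}(\ba)\le e^{\eps}\,\V_{\br'}(\ba)$ for all $T$, all $\ba$, and all lists $\br,\br'$ that differ in one entry.
\end{definition}

Our lower bound assumes this only for binary lists. The algorithms satisfy it for all lists in $[0,1]^T$.

\paragraph{The private divergence.}
Write $\kl(z,y)=z\log\frac zy+(1-z)\log\frac{1-z}{1-y}$, with the usual boundary conventions, and $\logit y=\log\frac y{1-y}$. For $x,y\in[0,1]$, let
\begin{equation}\label{eq:d}
\dep(x,y)=\min_{z\in[0,1]}\bigl\{\eps|z-x|+\kl(z,y)\bigr\}.
\end{equation}
Projecting $z$ onto the segment between $x$ and $y$ increases neither term. Hence the minimum may be restricted to that segment, as in the original definition.

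The function $\kl$ is lower semicontinuous on $[0,1]^2$ and continuous on $[0,1]\times(0,1)$. As a minimum over a fixed compact set, $\dep$ inherits both properties. It is finite (take $z=y$), is at most $\kl(x,y)$ (take $z=x$), and vanishes exactly when $x=y$. We need one more property.

\begin{lemma}[Superadditivity]\label{lem:super}
If $y$ lies between $x$ and $w$, then $\dep(x,w)\ge\dep(x,y)+\dep(y,w)$. In particular, $\dep$ is monotone: it does not decrease when either argument moves away from the other.
\end{lemma}

\begin{proof}
We may assume that $y$ lies strictly between $x$ and $w$. Let $z$ be a minimiser for $\dep(x,w)$ between $x$ and $w$. If $z$ lies between $y$ and $w$, then
\[
\dep(x,w)=\eps|y-x|+\bigl(\eps|z-y|+\kl(z,w)\bigr)\ge\dep(x,y)+\dep(y,w).
\]
Otherwise $z$ lies between $x$ and $y$. Then $w\in(0,1)$, because $z\ne w$ and $\kl(z,w)$ is finite, and
\[
\kl(z,w)-\kl(z,y)-\kl(y,w)=(y-z)(\logit w-\logit y)\ge0 .
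\]
Hence $\dep(x,w)\ge\bigl(\eps|z-x|+\kl(z,y)\bigr)+\kl(y,w)\ge\dep(x,y)+\dep(y,w)$.
\end{proof}

\section{Regret Lower Bound under $\eps$-global DP}

\begin{theorem}[Regret lower bound, \citealp{azize2025}]\label{thm:lower}
Let $\pi$ be consistent and $\eps$-global DP. On every Bernoulli instance $\nu$ with $\mustar<1$,
\[
\liminf_{T\to\infty}\frac{\reg_T(\pi,\nu)}{\log T}\ge\sum_{i:\Delta_i>0}\frac{\Delta_i}{\dep(\mu_i,\mustar)} .
\]
\end{theorem}

\paragraph{Comment.}
The original statement leaves the condition $\mustar<1$ implicit. Its proof uses the condition to raise the mean of an arm above $\mustar$, and the conclusion is false without it (Appendix~\ref{app:boundary}).

\begin{proof}
Fix a suboptimal arm $i$, put $x=\mu_i$ and $N=N_i(T)$, and take $y\in(\mustar,1)$. Let $\nu_s$ be the instance obtained by changing the mean of arm $i$ to $s$, and let $\E_s$ denote expectation under $\nu_s$.

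\step{Step 1: Choosing the likelihood ratio.}
Let $z\in[x,y]$ attain the minimum in $\dep(x,y)$. The derivative of $s\mapsto\eps(s-x)+\kl(s,y)$ is $\eps-\lambda(s)$, where $\lambda(s)=\logit y-\logit s$ decreases from $+\infty$ to $0$ on $(0,y]$. Therefore $0<z<y$, and
\begin{equation}\label{eq:cases}
z=x\qquad\text{or}\qquad\lambda(z)=\eps .
\end{equation}
Define
\[
\ell(r)=\log\frac{p_z(r)}{p_y(r)},\qquad L=\sum_{t\le T:\,a_t=i}\ell(r_t).
\]
We have $\ell(0)-\ell(1)=\lambda(z)$. The mean of $\ell$ under $\Ber(x)$ is thus $\kl(z,y)+(z-x)\lambda(z)$, which equals $\dep(x,y)$ in both cases of \eqref{eq:cases}. Under $\nu_x$, the reward $r_t$ is $\Ber(x)$ given $a_t=i$, so
\begin{equation}\label{eq:meanL}
\E_x[L]=\dep(x,y)\,\E_x[N].
\end{equation}

\step{Step 2: Changing the measure.}
We claim that every function $\phi\ge0$ of the action sequence satisfies
\begin{equation}\label{eq:change}
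\E_y[\phi]=\E_z[\phi\,e^{-L}]\ge\E_x[\phi\,e^{-L}].
\end{equation}
The equality follows from \eqref{eq:law}. The inequality is trivial if $z=x$, so suppose that $\lambda(z)=\eps$. Fix $\ba$ and put $F_{\ba}(\br)=\V_{\br}(\ba)\,e^{-L(\ba,\br)}$. If $a_t=i$, then raising $r_t$ from $0$ to $1$ multiplies $e^{-L}$ by exactly $e^{\eps}$. By privacy, $\V_{\br}(\ba)$ keeps at least a fraction $e^{-\eps}$ of its value. So $F_{\ba}$ is nondecreasing in each such $r_t$.

By \eqref{eq:law}, $\E_s[\phi\,e^{-L}]=\sum_{\ba}\phi(\ba)\,\E[F_{\ba}(R_1,\dots,R_T)]$. In the term indexed by $\ba$, the $R_t$ are independent bits, with mean $s$ if $a_t=i$ and mean $\mu_{a_t}$ otherwise. Each term is therefore nondecreasing in $s$. Since $z\ge x$, this proves \eqref{eq:change}.

\step{Step 3: Applying Jensen's inequality.}
Take $\phi=1+T-N$. Since $\log(1+T-N)$ is concave in $N\in[0,T]$, we have $\log\phi\ge(1-N/T)\log(1+T)$. By \eqref{eq:change}, Jensen's inequality and \eqref{eq:meanL},
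\[
\log\E_y[\phi]\ \ge\ \E_x[\log\phi-L]\ \ge\ \log(1+T)-\Bigl(\dep(x,y)+\frac{\log(1+T)}T\Bigr)\E_x[N].
\]
Under $\nu_y$, every arm other than $i$ has gap at least $y-\mustar$. Hence $\E_y[\phi]\le1+\reg_T(\pi,\nu_y)/(y-\mustar)$, and $\log\E_y[\phi]=o(\log T)$ by consistency. It follows that $\liminf_T\E_x[N]/\log T\ge1/\dep(x,y)$. Let $y\downarrow\mustar$, using continuity of $\dep(x,\cdot)$ at $\mustar\in(0,1)$. Multiplying by $\Delta_i$ and summing over $i$ gives the theorem.
\end{proof}

\paragraph{Key Changes in Proof.}
The intermediate mean $z$ comes from \citet{azize2025}. The function $\ell$ is a clipped log-likelihood ratio, a familiar object in private testing \citep{canonne2019}. That its mean equals $\dep$ is the Bernoulli case of \citet[Theorem~2.3]{jacobsen2026}. Using a function of $N$ instead of an event follows \citet{garivier2019}. What changes is the passage from $z$ to $x$. The coupling proofs construct a second reward sequence and pay $\eps$ for each disagreement. Here the inequality in \eqref{eq:change} has no extra factor, and the term $\eps(z-x)$ is already part of the mean of $\ell$.

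\section{Algorithm Design and Regret Analysis}

We first prove the only probabilistic estimate that the upper bound needs. We then recall the algorithms and analyse their privacy and regret. Write $[\cdot]_0^1$ for clipping to $[0,1]$, and $\Lap(1/\eps)$ for the law with density $\frac\eps2e^{-\eps|s|}$.

\begin{proposition}[Exponential moment of the private mean]\label{prop:conc}
Let $\mu\in[0,1]$. Let $X_1,\dots,X_n\sim\Ber(\mu)$ and $Y_1,\dots,Y_m\sim\Lap(1/\eps)$ be independent, let $\tilde S$ be the sum of all of them, and put $\tmu=[\tilde S/n]_0^1$. For every $\eta\in(0,1)$,
\begin{equation}\label{eq:moment}
\E\bigl[e^{n\,\dep(\tmu,\mu)}\bigr]\le(n+1)\,\eta^{-m}e^{\eta\eps n}.
\end{equation}
Consequently, if $n=n_m$ with $m/n_m\to0$, then for every $b>0$ there is a constant $A_b$ such that
\begin{equation}\label{eq:subexp}
\E\bigl[e^{n_m\dep(\tmu,\mu)}\bigr]\le A_b\,e^{bn_m}\qquad\text{for all }m.
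\end{equation}
\end{proposition}

\begin{proof}
Let $\hat\mu=\frac1n\sum_kX_k\in[0,1]$. The quantity $n|\tmu-\hat\mu|$ is at most $n$ and at most $\sum_j|Y_j|$, so it is at most any convex combination of the two. Taking $z=\hat\mu$ in \eqref{eq:d} gives
\[
n\,\dep(\tmu,\mu)\le n\,\kl(\hat\mu,\mu)+\eta\eps n+(1-\eta)\sum_{j=1}^m\eps|Y_j| .
\]
The terms on the right are independent. Each $\eps|Y_j|$ is a standard exponential variable, so $\E[e^{(1-\eta)\eps|Y_j|}]=1/\eta$. Each of the at most $n+1$ possible values $k/n$ of $\hat\mu$ satisfies
\[
\Prob\Bigl(\hat\mu=\frac kn\Bigr)\,e^{n\,\kl(k/n,\mu)}=\binom nk\Bigl(\frac kn\Bigr)^k\Bigl(1-\frac kn\Bigr)^{n-k}\le1,
\]
so $\E[e^{n\,\kl(\hat\mu,\mu)}]\le n+1$. This proves \eqref{eq:moment}. For \eqref{eq:subexp}, choose $\eta$ with $\eta\eps<b$, and note that $(n_m+1)\eta^{-m}=e^{o(n_m)}$.
\end{proof}

\paragraph{Discussions.}
(a) The private Chernoff bound of \citet{azize2025} follows at once. For $x\in[\mu,1]$, the event $\tilde S/n_m\ge x$ implies $\dep(\tmu,\mu)\ge\dep(x,\mu)$. By Markov's inequality, its probability is at most $A_b\,e^{-n_m(\dep(x,\mu)-b)}$. The lower tail is symmetric. Our regret analysis uses \eqref{eq:subexp} directly.

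(b) The estimate $\E[e^{n\,\kl(\hat\mu,\mu)}]\le n+1$ is the classical method-of-types bound used in PAC-Bayesian theory; see \citet{maurer2004} for a sharper form.

\paragraph{Algorithm Design.}
We recall the algorithms of \citet{azize2025}. Fix integers $0=n_0<n_1<n_2<\cdots$. The $m$-th batch of an arm consists of $n_m-n_{m-1}$ consecutive pulls. After each batch, a fresh $\Lap(1/\eps)$ variable is added to the sum of its rewards. The \emph{private mean} $\tmu_{i,m}$ is the total of the first $m$ noisy sums of arm $i$, divided by $n_m$ and clipped to $[0,1]$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: \dpklucb{} and \dpimed{}.} Play one batch of each arm. Then repeat the following steps, stopping after round $T$.
\begin{enumerate}
\item Let $t$ be the current round. For each arm $i$, let $N_i$ be its number of pulls so far and $\tmu_i$ its current private mean.
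\item (\dpklucb{}) Select an arm that maximises
\[\bar\mu_i=\max\{y\in[0,1]:N_i\,\dep(\tmu_i,y)\le\log t\}.\]
(\dpimed{}) Select an arm that minimises
\[I_i=N_i\,\dep\bigl(\tmu_i,\textstyle\max_j\tmu_j\bigr)+\log N_i.\]
\item Play the next batch of the selected arm.
\end{enumerate}
\end{minipage}}
\end{center}
Ties are broken by a fixed rule or at random. The privacy guarantee follows from the standard argument for the Laplace mechanism on disjoint blocks \citep{dwork2014}.

\begin{proposition}[Privacy analysis]\label{prop:priv}
Suppose that a policy plays in batches, and chooses the arm and length of each batch using only the earlier arms, lengths and noisy sums. Then it is $\eps$-global DP for rewards in $[0,1]$. In particular, this holds for \dpklucb{} and \dpimed{}.
\end{proposition}

\begin{proof}
Feed the policy a fixed list $\br$. For each batch $k$, record its arm, its set of rounds $J_k$ and its noisy sum $o_k$. The density of this transcript is a product of conditional probabilities of the choices, which do not involve $\br$, and of the factors $\frac\eps2\exp\bigl(-\eps|o_k-\sum_{t\in J_k}r_t|\bigr)$. The sets $J_k$ are disjoint. Changing one reward therefore changes only one factor, by a ratio of at most $e^\eps$. Integrating over the transcripts with action sequence $\ba$ gives Definition~\ref{def:dp}.
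\end{proof}

For the regret, we assume only that there are constants $\alpha>1$ and $c$ with
\begin{equation}\label{eq:schedule}
m/n_m\to0\qquad\text{and}\qquad n_{m+1}\le\alpha n_m+c\quad\text{for all }m\ge0 .
\end{equation}
The geometric schedule of \citet{azize2025}, with first batch of size $B$, is $n_m=\lceil B(\alpha^m-1)/(\alpha-1)\rceil$ in our indexing. It satisfies \eqref{eq:schedule} with $c=B+1$.

\begin{theorem}[Regret upper bound]\label{thm:upper}
Let $\pi$ be \dpklucb{} or \dpimed{}, with a schedule satisfying \eqref{eq:schedule}. On every Bernoulli instance $\nu$,
\[
\reg_T(\pi,\nu)\le\sum_{i:\Delta_i>0}\frac{\alpha\,\Delta_i\log T}{\dep(\mu_i,\mustar)}+o(\log T).
\]
\end{theorem}

\paragraph{Comments.}
(a) For the geometric schedule and $\mustar<1$, this is the upper bound of \citet{azize2025}.
(b) The schedule $n_m=m^2$ satisfies \eqref{eq:schedule} for every $\alpha>1$, with $c=\alpha/(\alpha-1)$. It therefore matches Theorem~\ref{thm:lower} exactly, which confirms their remark on polynomial batches.

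\medskip
The two selection rules enter the proof only through the following deterministic fact.

\begin{lemma}[Selection]\label{lem:select}
Suppose that either rule selects arm $i$ in round $t\le T$. Let $n,u$ be the number of pulls and the private mean of arm $i$ at that moment, and let $n',v$ be those of any arm $j$. If $y\in(u,1]$ and $n\,\dep(u,y)>\log T$, then
\[
v<y\qquad\text{and}\qquad n\le n'e^{n'\dep(v,y)} .
\]
\end{lemma}

\begin{proof}
For \dpklucb{}, we have $n\,\dep(u,\bar\mu_i)\le\log T$, so $\bar\mu_i<y$ by monotonicity. Hence $v\le\bar\mu_j\le\bar\mu_i<y$. Since $y$ exceeds $\bar\mu_j$, we get $n'\dep(v,y)>\log t\ge\log n$.

For \dpimed{}, let $U$ be the largest private mean. An arm with private mean $U$ has index at most $\log T$, so $n\,\dep(u,U)\le I_i\le\log T$. By monotonicity, $v\le U<y$. Hence $\log n\le I_i\le I_j\le n'\dep(v,y)+\log n'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
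Draw the successive rewards and noises of each arm in advance, so that $\tmu_{k,m}$ is defined for every arm $k$ and every $m\ge1$. Fix a suboptimal arm $i$ and numbers $\mu_i<x<y<\mustar$.

\step{Step 1: One integrable random variable.}
Put $\delta=\min\{\dep(x,\mu_i),\dep(y,\mustar)\}>0$ and
\[
W=\sum_{k=1}^K\sum_{m\ge1}n_m\,e^{n_m(\dep(\tmu_{k,m},\mu_k)-\delta)} .
\]
This variable does not depend on $T$. By \eqref{eq:subexp}, $\E[W]\le KA_{\delta/2}\sum_{n\ge1}ne^{-\delta n/2}<\infty$.

\step{Step 2: A pathwise bound.}
We claim that whenever arm $i$ is selected in a round $t\le T$, its current number of pulls $n$ satisfies
\begin{equation}\label{eq:path}
n\le\max\Bigl\{\frac{\log T}{\dep(x,y)},\,W\Bigr\}.
\end{equation}
Assume that $n\,\dep(x,y)>\log T$, and let $u$ be the current private mean of arm $i$.

If $u\ge x$, then $\dep(u,\mu_i)\ge\dep(x,\mu_i)\ge\delta$, so $n\le ne^{n(\dep(u,\mu_i)-\delta)}\le W$.

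If $u<x$, then $n\,\dep(u,y)\ge n\,\dep(x,y)>\log T$. Apply Lemma~\ref{lem:select} with $j$ an optimal arm. It gives $v<y<\mustar$, so Lemma~\ref{lem:super} yields $\dep(v,y)\le\dep(v,\mustar)-\delta$. Hence
\[
n\le n'e^{n'\dep(v,y)}\le n'e^{n'(\dep(v,\mustar)-\delta)}\le W .
\]

\step{Step 3: Taking expectations.}
The last batch of arm $i$ starts either at $n=0$ or at a count $n$ satisfying \eqref{eq:path}. By \eqref{eq:schedule},
\[
N_i(T)\le\frac{\alpha\log T}{\dep(x,y)}+\alpha W+c .
\]
Thus $\limsup_T\E[N_i(T)]/\log T\le\alpha/\dep(x,y)$. Let $x\downarrow\mu_i$ and $y\uparrow\mustar$, using lower semicontinuity of $\dep$. Multiplying by $\Delta_i$ and summing over $i$ gives the theorem.
\end{proof}

\paragraph{Key Changes in Proof.}
The idea of charging an underestimate of the optimal arm to a term of the form $n'e^{n'\kl(v,y)}$ is due to \citet{honda2015} and \citet{honda2019}. \citet{azize2025} adapted it to $\dep$ and to batches. Proposition~\ref{prop:conc} controls such terms in expectation without passing through tails. Because it is two-sided, the same sum $W$ also covers overestimates of arm $i$. It is then enough to examine the last batch of that arm.

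\section{Discussions and Future Works}

Both bounds come from choosing $z$ in \eqref{eq:d}. In the lower bound, $z$ is the minimiser, and its first-order condition gives exactly the slope that privacy turns into monotonicity. In the upper bound, $z$ is the non-private empirical mean, which separates sampling error from privacy noise.

Our proof of \eqref{eq:change} is written for binary rewards, whereas the coupling arguments apply to general distributions. Similarly, the factor $n+1$ in \eqref{eq:moment} comes from counting the values of a binomial variable. It would be interesting to find equally short proofs of matching bounds for other families of rewards.

\appendix

\section{The Lower Bound Requires $\mustar<1$}\label{app:boundary}

This appendix is not used in the proofs above. On the instance with means $(1,0)$, we have $\dep(0,1)=\eps$, so the bound of Theorem~\ref{thm:lower} would read $1/\eps$.

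\begin{proposition}
For $K=2$, there is a consistent $\eps$-global DP policy $\pi$ such that $\limsup_T\reg_T(\pi,\nu)/\log T\le1/(2\eps)$ on the instance with means $(1,0)$.
\end{proposition}

\begin{proof}
Let $Y_1,Y_2,\dots$ be independent $\Lap(1/\eps)$ variables. By the law of the iterated logarithm, $\sup_t t^{-2/3}|Y_1+\dots+Y_t|$ is almost surely finite. Choose $C$ so that it exceeds $C$ with probability at most $1/4$.

The policy pulls arm $1$ up to and including the first round $\tau$ in which
\[
\sum_{s\le\tau}(r_s+Y_s)<\tau-C\tau^{2/3}.
\]
It then runs \dpimed{} from scratch, with a geometric schedule of ratio $\alpha=2$. The first stage consists of batches of length one, so Proposition~\ref{prop:priv} shows that $\pi$ is $\eps$-global DP. On any instance,
\[
\reg_T(\pi,\nu)\le\Delta_1\,\E[\min\{\tau,T\}]+\Prob(\tau<\infty)\,\reg_T(\dpimed,\nu).
\]
If $\mu_1=1$, the first term vanishes. If $\mu_1<1$, Chebyshev's inequality gives $\Prob(\tau>t)=O(1/t)$, so the first term is $O(\log T)$. The second term is $O(\log T)$ by Theorem~\ref{thm:upper}. Hence $\pi$ is consistent.

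On the instance $(1,0)$, the choice of $C$ gives $\Prob(\tau<\infty)\le1/4$. Theorem~\ref{thm:upper} then bounds the regret by $\frac14\cdot\frac{2\log T}{\eps}+o(\log T)$.
\end{proof}

\end{document}
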